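# CAUSAL ORDERINGS AND THE EQUIVALENCE OF RECURSIVE MODELS

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when two recursive causal models describe the same set of distributions, allowing arbitrary restrictions on each conditional distribution but none linking different ones. For a closed set of strictly positive densities, with variables of any type, we prove that there is a least set of exogenous variables. Moreover, any two causal orderings with the same exogenous variables are connected by interchanges of neighbours, each of which preserves the model. The permissible interchanges are classified completely, without smoothness assumptions, for Gaussian and for binary variables. We deduce an explicit criterion for the equivalence of hierarchical recursive log-linear models with a common exogenous part.

*Mathematics subject classification*: 62H22, 62D20, 62H17.

*Keywords and phrases*: causal models, model equivalence, cuts, exogeneity, antimatroids, log-linear models.

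## Introduction

Kiiveri, Speed and Carlin (1984) showed that a positive density obeys the independence constraints of a recursive causal graph exactly when it factorises according to the graph, whether the variables are discrete or continuous. Verma and Pearl (1990) and Frydenberg (1990) later determined when two graphs impose the same constraints. Chickering (1995) proved that any two such directed acyclic graphs are connected by reversals of single arrows, each preserving the model. These results say how far a model defined by conditional independence determines its own causal ordering.

Most models in use restrict their factors further. Kiiveri *et al.* observe near the end of their paper that, as in the modified path analysis of Goodman (1973), interactions between a variable and its direct causes can be removed without affecting the graph. Graphs with the same independence constraints may then give different models, a distinction made explicit by Geiger and Heckerman (2002).

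The consequences have been studied one family at a time. Examples are the linear non-Gaussian equations of Shimizu *et al.* (2006), the second-order exponential models of Janzing *et al.* (2009), the staged trees of Görgen and Smith (2018), the coloured Gaussian graphs of Boege *et al.* (2024), and the ordinal and exponential family models of Mishra and Mitra (2026). Enouen *et al.* (2025) treat directed higher-order interactions by means of a generalised notion of independence. I know of no corresponding theory for arbitrary restrictions on the factors.

In a different part of statistics, Barndorff-Nielsen (1978) calls a statistic a *cut* if its marginal distribution and the conditional distribution given it vary independently over the model. This notion underlies the definition of weak exogeneity in Engle *et al.* (1983). For log-linear models it is closely related to collapsibility, see Asmussen and Edwards (1983), and smallest collapsible sets were studied by Madigan and Mosurski (1990). A causal ordering is simply a chain of cuts, and this is the point of view taken here.

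In Section 2 we prove that the cuts of any closed set of positive densities are closed under intersection, and that no other law holds in general. It follows that Chickering's reduction to single reversals needs neither graphs nor conditional independence. Sections 3 and 4 find all possible reversals for Gaussian and for binary variables. In both cases, where the two variables are dependent, their marginal parameters must be either fixed or free in a precise sense. Section 4 also settles the equivalence problem for the restricted log-linear models of Kiiveri *et al.* with hierarchical interactions and a common exogenous part, for any finite numbers of categories.

Restrictions linking different equations, such as equality of unknown error variances, are not regarded here as defining a recursive model.

## 2. General results

2.1. *Causal orderings.* Let $X_v$, $v\in V$, be finitely many variables, each taking values in a $\sigma$-finite measure space. Write $\mathcal P$ for the set of joint probability densities which are positive almost everywhere with respect to the product measure. Densities which agree almost everywhere are identified. A *model* is a non-empty set $M\subseteq\mathcal P$. It is *closed* if it contains every member of $\mathcal P$ which is an $L^1$ limit of members of $M$. For finite-valued or Gaussian variables this means closed relative to the usual open parameter space.

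A *recursive causal model* consists of

(i) a set $E\subseteq V$ of *exogenous* variables, possibly empty, and a non-empty set $K_0$ of positive densities for $X_E$;

(ii) an ordering $j_1,\dots,j_r$ of the remaining variables, all regarded as following $E$;

(iii) for each $j\notin E$, a non-empty set $K_j$ of positive conditional densities for $X_j$ given the preceding variables.

It *generates* the model
$$M=\Big\{f_0\prod_{j\notin E}f_j:\ f_0\in K_0,\ f_j\in K_j\Big\}.$$
We then call $(E;j_1,\dots,j_r)$ a *causal ordering* of $M$, and $E$ an *exogenous set* of $M$. Nothing else is assumed about the sets $K_j$. Each factor can be recovered from the product, so these sets are determined by $M$ and the ordering. Two recursive causal models are *equivalent* if they generate the same $M$.

EXAMPLE 1. Let $X_1,\dots,X_r$ be binary, $r\ge3$, and let each follow a logistic regression on all its predecessors, with an intercept and main effects only. The graph is complete, so independence constraints exclude none of the $r!$ orderings. We shall see that exactly six are causal orderings.

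EXAMPLE 2. Let $X_1,X_2,U$ be independent centred normal variables with arbitrary variances, and let $X_3=X_1+bX_2+U$ with $b$ arbitrary. The graph $1\to3\leftarrow2$ is the only one with its independence constraints. Nevertheless $1,3,2$ will turn out to be a causal ordering.

2.2. *Cuts.* For $A\subseteq V$ let $p_A$ be the marginal density of $X_A$ under $p$, and put
$$p*_Aq=p_A\,q/q_A .$$
We call $A$ a *cut* of $M$ if $p*_Aq\in M$ for all $p,q\in M$. The sets $\varnothing$ and $V$ are always cuts.

LEMMA 1. *The sequence $(E;j_1,\dots,j_r)$ is a causal ordering of $M$ if and only if each of the sets $A_l=E\cup\{j_1,\dots,j_l\}$, $0\le l\le r$, is a cut.*

PROOF. The density $p*_{A_l}q$ takes its first $l+1$ factors from $p$ and the others from $q$. This proves necessity. Conversely, suppose that the $A_l$ are cuts and let $p^0,\dots,p^r\in M$. Then
$$\big(\cdots\big((p^0*_{A_0}p^1)*_{A_1}p^2\big)\cdots\big)*_{A_{r-1}}p^r$$
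belongs to $M$ and takes its successive factors from $p^0,\dots,p^r$. Thus $M$ is generated by the sets of factors of its members. ∎

The next lemma uses the device by which Burkholder (1961) showed that the intersection of two sufficient $\sigma$-fields, suitably completed, is sufficient. It may also be read as the convergence of a Gibbs sampler.

LEMMA 2. *Let $p,q\in\mathcal P$ and $A,B\subseteq V$. Define $p^0=p$ and $p^{l+1}=(p^l*_Aq)*_Bq$. Then $p^l\to p*_{A\cap B}q$ in $L^1$.*

PROOF. Let $\Pi_A$ be conditional expectation given $X_A$ under $q$, and put $f=p/q\in L^1(q)$. Then $p*_Aq=q\,\Pi_Af$, and so $p^l=q\,(\Pi_B\Pi_A)^lf$.

On $L^2(q)$ the operators $\Pi_A$ and $\Pi_B$ are orthogonal projections. By the theorem of von Neumann (1950), $(\Pi_B\Pi_A)^l$ converges strongly to the projection onto the intersection of their ranges.

The measure with density $q$ has the same null sets as the product measure. If $f_1(x_A)=f_2(x_B)$ almost everywhere, Fubini's theorem therefore allows us to fix $x_{B\setminus A}$ and conclude that $f_1$ agrees almost everywhere with a function of $x_{A\cap B}$. Hence the limiting projection is $\Pi_{A\cap B}$. All these operators are contractions on $L^1(q)$, in which $L^2(q)$ is dense, so the convergence extends to $f$. ∎

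2.3. *The main theorem.*

THEOREM 1. *Let $M$ be a closed model.*

(1) *The intersection of two cuts of $M$ is a cut.*

(2) *$M$ has a least exogenous set $E^*$. Every causal ordering $(E;j_1,\dots,j_r)$ extends to a causal ordering $(E^*;h_1,\dots,h_s,j_1,\dots,j_r)$.*

(3) *Any two causal orderings of $M$ with the same exogenous set are connected by a sequence of causal orderings of $M$, each obtained from the last by interchanging two neighbours. Only the pairs on which the two orderings disagree need be interchanged, and each of them once.*

*Conversely, every family of subsets of $V$ which contains $\varnothing$ and $V$ and is closed under intersection is the family of all cuts of a closed model for finite-valued variables.*

PROOF. (1) If $A$ and $B$ are cuts and $p,q\in M$, then every $p^l$ of Lemma 2 lies in $M$. The limit lies in $\mathcal P$, and hence in $M$.

(2) The set $V$ is exogenous. Let $E$ and $E'$ be exogenous. By Lemma 1 there is a chain of cuts rising from $E'$ to $V$ one element at a time. Intersect its members with $E$ and omit repetitions. By (1) the result is a chain of cuts rising from $E\cap E'$ to $E$ one element at a time. So $E\cap E'$ is exogenous, and any causal ordering beginning with $E$ extends to one beginning with $E\cap E'$. Take $E^*$ to be the intersection of all exogenous sets.

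(3) Let $i$ be last in the second ordering, so that $V\setminus\{i\}$ is a cut. In the first ordering move $i$ to the end, one place at a time. Every initial segment which arises has the form $A$ or $A\setminus\{i\}$, where $A$ is an initial segment of the first ordering. By (1) it is a cut, so all the intermediate orderings are causal.

Now move the last variable but one of the second ordering into its place, intersecting with the next smaller initial segment of that ordering, and continue. Each interchange removes one disagreement and creates none.

*The converse.* Let $\mathcal C$ be the given family. If it contains every subset, a model with one member will do. Otherwise, for each $A\notin\mathcal C$ choose $v\notin A$ belonging to the smallest member of $\mathcal C$ which contains $A$. We construct a closed model $M_A$, for variables with values $0$ and $1$, in which every member of $\mathcal C$ is a cut but $A$ is not.

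Note that $A\ne\varnothing$. For a positive function $f$ of $x_A$ put
$$\lambda(f)=\sum_{x_A}(-1)^{\sum_{a\in A}x_a}\log f(x_A).$$
Let $M_A$ consist of the positive distributions under which the variables outside $A\cup\{v\}$ are jointly uniform and independent of the rest, and
$$\lambda\big(p_{A\cup\{v\}}(\cdot,x_v)\big)=x_v\qquad(x_v=0,1).$$

If $B\in\mathcal C$, then either $B\supseteq A\cup\{v\}$ or $B$ omits some $a\in A$. For $p,q\in M_A$ we have $p*_Bq=p$ in the first case. In the second, $p*_Bq$ is $q$ multiplied by a function of $x_{(A\cup\{v\})\setminus\{a\}}$, and this does not alter $\lambda$. So $B$ is a cut.

On the other hand, $p*_Aq\in M_A$ requires $\lambda(p_A)=\lambda(q_A)$. Keep the conditional distributions given $X_v$ fixed and let the probability of $X_v=1$ tend to $0$ or to $1$. Then $\lambda(p_A)$ tends to $0$ or to $1$ respectively. So $A$ is not a cut.

Finally give each variable one binary coordinate for each $A\notin\mathcal C$, and let $M$ consist of the independent products $\bigotimes_Ap^A$ with $p^A\in M_A$. This model is closed, and its cuts are the common cuts of the $M_A$. These are the members of $\mathcal C$. ∎

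By (2), $E^*$ can be found without backtracking. Start from $V$ and delete variables one at a time, in any way which leaves a cut, until no further deletion is possible.

An *antimatroid* on $V$ is a family of subsets which contains $V$, is closed under union, and in which every non-empty member has an element whose removal leaves a member; see Korte *et al.* (1991). Its *basic words* are the orderings of $V$ whose initial segments are all members.

COROLLARY 1. *A non-empty set of orderings of $V$ is the set of causal orderings with $E=\varnothing$ of some closed model if and only if, read backwards, it is the set of basic words of an antimatroid.*

PROOF. When $\varnothing$ is exogenous, the complements of the exogenous sets form an antimatroid by the proof of (2), and Lemma 1 identifies its basic words. Conversely, apply the last part of the theorem to the complements of the members of an antimatroid. ∎

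REMARK. The operation $*_A$ is jointly continuous on $\mathcal P$, as one sees by passing to almost everywhere convergent subsequences and using Scheffé's lemma. So every causal ordering of a model is a causal ordering of its closure. If $M$ is not closed, the theorem still connects its causal orderings through those of the closure.

2.4. *Reversible pairs.* Suppose that $i\notin E$ immediately precedes $j$ in a causal ordering of $M$, and let $C$ be the set of variables before $i$. Put
$$N=\{f_if_j:f_i\in K_i,\ f_j\in K_j\},$$
a set of conditional densities for $(X_i,X_j)$ given $X_C$. For such densities $g$ and $g'$ we may *replace the $i$-margin* or the *$j$-margin* of $g$ by that of $g'$, obtaining respectively
$$g'(x_i\mid x_C)\,g(x_j\mid x_i,x_C),\qquad g'(x_j\mid x_C)\,g(x_i\mid x_j,x_C).$$
Call a set of conditional densities *reversible* if it is stable under both operations.

Our $N$ is stable under the first by construction. Since $C$ and $C\cup\{i,j\}$ are cuts, it is stable under the second exactly when $C\cup\{j\}$ is a cut. So *$i$ and $j$ may be interchanged if and only if $N$ is reversible.*

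The interchange refactorises the members of $N$ and leaves every other $K_h$ alone. If no member of $K_j$ depends on $x_i$, it is always possible and changes none of the factors. We then call it *trivial*. Part (3) of the theorem now gives the following.

COROLLARY 2. *Two recursive causal models which have the same exogenous set and generate closed models are equivalent if and only if one can be turned into the other by interchanges of reversible pairs.*

It remains to find the reversible sets. In the Gaussian and finite cases $N$ is closed in its parameter space whenever $M$ is closed, again by Scheffé's lemma.

We shall need one fact about closed sets. Let $P$ be relatively closed in an open set $O\subseteq\mathbb R^d$. For $y\in P$ let $T_y(P)$ be the set of limits of sequences $(y_l-y)/\lambda_l$ with $y_l\in P$ and $\lambda_l\downarrow0$. Call a smooth vector field $F$ on $O$ *tangent* to $P$ if $\pm F(y)\in T_y(P)$ for every $y\in P$. The theorem of Nagumo (1942) states that *an integral curve of a tangent field through a point of $P$ remains in $P$ for as long as it remains in $O$.*

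## 3. Gaussian distributions

3.1. *Reversible Gaussian pairs.* Given $X_C=x_C$, let $(X_i,X_j)$ be normal with means $\alpha(x_C)$ and $\gamma(x_C)$, where $\alpha$ and $\gamma$ are affine functions. Let the variances $s,t$ and the covariance $k$ be constant. Put
$$\theta=\frac{k}{st-k^2},\qquad b=\frac ks,\qquad b'=\frac kt,\qquad \rho^2=bb'<1 .$$
For fixed $s$ and $t$ the map $k\mapsto\theta$ is an increasing bijection onto $\mathbb R$. Thus $(\alpha,s)$, $(\gamma,t)$ and $\theta$ are independently varying coordinates, and $b$ and $b'$ have the sign of $\theta$.

Replacing the $i$-margin by $(\alpha',s')$ preserves $\theta$ and changes $(\gamma,t)$ into
$$\big(\gamma+b(\alpha'-\alpha),\ t+b^2(s'-s)\big).\tag{1}$$
The same holds for the $j$-margin, with $b'$ in place of $b$.

THEOREM 2. *Let $N$ be a non-empty closed set of these Gaussian conditional densities, and let $P$, $Q$ and $\Theta$ be the sets of values of $(\alpha,s)$, $(\gamma,t)$ and $\theta$ on $N$. Then $N$ is reversible if and only if $N=P\times Q\times\Theta$ and either $\Theta=\{0\}$ or*
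$$P=(\alpha_0+L)\times S,\qquad Q=(\gamma_0+L)\times S',$$
*where $L$ is a linear space of affine functions, and $S$ and $S'$ are both single points or both equal to $(0,\infty)$.*

PROOF. Sufficiency is immediate from (1). Suppose that $N$ is reversible.

We first show that $N$ is a product, using iterative proportional fitting as in Speed and Kiiveri (1986). Choose $(\alpha^*,s^*)\in P$, $(\gamma^*,t^*)\in Q$ and $\theta\in\Theta$. Start from a member of $N$ with this $\theta$, and replace its two margins alternately by the chosen ones. All the iterates lie in $N$.

If $u$ and $w$ are the diagonal entries of the inverse covariance matrix, the two steps are
$$u\leftarrow 1/s^*+\theta^2/w,\qquad w\leftarrow 1/t^*+\theta^2/u .$$
A full cycle acts on $w$ by a non-decreasing map with values in $[1/t^*,\,1/t^*+\theta^2s^*]$. So $w$ and $u$ converge, and the limiting variances are $s^*$ and $t^*$. By (1), each cycle multiplies the error in the mean which has not just been fitted by a factor tending to the limiting value of $\rho^2$. This is less than one, so the means converge to $\alpha^*$ and $\gamma^*$. As $N$ is closed, $N=P\times Q\times\Theta$.

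Now suppose that $\Theta$ contains some $\theta\neq0$. Fix this $\theta$, a point $y\in P$ and a point $z\in Q$. Let $(a,d)$ be the difference of any two points of $P$. By (1), $z+(ba,b^2d)\in Q$ for some $b$ having the sign of $\theta$. Use this point to replace the $j$-margin of $(y,z,\theta)$. We obtain
$$y+(\lambda a,\lambda^2d)\in P\tag{2}$$
for some $\lambda>0$. Repeating the construction with the two points $y$ and (2) multiplies $\lambda$ by the value of $\rho^2$ at $(y,z,\theta)$. Hence (2) holds for a sequence $\lambda\downarrow0$, and $(a,0)\in T_y(P)$.

The same applies to $(-a,-d)$, and $y$ was arbitrary. So the constant field $(a,0)$ is tangent to $P$. By Nagumo's theorem $P$ is invariant under translation by the span $L$ of all the differences $a$. That is, $P=(\alpha_0+L)\times S$ for some set $S$.

If $S$ has two points we may take $a=0$ and $d\ne0$ in (2). The field $(0,d)$ is then tangent to $P$, whence $S=(0,\infty)$.

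Likewise $Q=(\gamma_0+L')\times S'$, where $S'$ is a point or $(0,\infty)$. Since $b$ and $b'$ are non-zero, (1) and its counterpart show that $L=L'$, and that $S$ is a point exactly when $S'$ is. ∎

EXAMPLE 2 (continued). Take $C=\{1\}$, $i=2$ and $j=3$. Then $\alpha=0$, $\gamma=x_1$ and $L=\{0\}$, while $s,t,\theta$ are free. So the pair is reversible. The equivalent equations are $X_3=X_1+U'$ and $X_2=b'(X_3-X_1)+U''$. Equivalent models therefore need not even have the same underlying undirected graph.

3.2. *Structural equations.* Suppose that each endogenous $X_j$ is an affine function of its predecessors, ranging over a linear space $L_j$, plus an independent centred normal error of arbitrary variance.

COROLLARY 3. *If $i$ immediately precedes $j$ and some member of $L_j$ involves $x_i$, the pair is reversible if and only if $L_j=L_i\oplus\mathbb Rx_i$.*

PROOF. Here $P=L_i\times(0,\infty)$ and $\Theta=\mathbb R$, and the value $\gamma=0$ occurs. By Theorem 2, reversibility means that $\alpha$ and $\gamma$ range freely over $L_i$, with $s,t,\theta$ also free. The regression function of $X_j$ is $\gamma-b\alpha+bx_i$, so this is the stated condition. ∎

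When the spaces are spanned by coordinates, this is Chickering's condition that the arrow $i\to j$ be covered.

## 4. Discrete distributions

4.1. *Reversible binary pairs.* Let $X_i$ and $X_j$ take the values $\pm1$, and let $X_C$ take finitely many values $c$, which we call *contexts*. A conditional density is a positive $2\times2$ table in each context.

A table with means $m,n$ and covariance $k$ has entries $\frac14\{(1+x_im)(1+x_jn)+x_ix_jk\}$. Let $\omega$ be its odds ratio and $\theta=(\omega-1)/(\omega+1)$ Yule's coefficient. For fixed means, $\log\omega$ has positive derivative in $k$ and takes every real value. So $(m,n,\theta)\in(-1,1)^3$ are smooth coordinates, and $k$ has the sign of $\theta$.

Put $\sigma=\sqrt{(1-m^2)(1-n^2)}$ and $\rho=k/\sigma$. Multiplying out gives $\theta=2k/(\sigma^2+2kmn+k^2)$, and hence
$$\frac{2\rho}{1+\rho^2}=\frac{\theta\sqrt{(1-m^2)(1-n^2)}}{1-\theta mn}.\tag{3}$$
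Since $\sigma\le1-|mn|\le1-\theta mn$, the modulus of (3) is at most $|\theta|$. When $\theta\ne0$, equality holds exactly when $m=n=0$.

From now on $m$, $n$ and $\theta$ are vectors indexed by the contexts. Let $B(m,n,\theta)$ and $B'(m,n,\theta)$ be the diagonal matrices with entries $k_c/(1-m_c^2)$ and $k_c/(1-n_c^2)$. Their product $R$ has entries $\rho_c^2<1$. The two replacements preserve $\theta$, and change the other margin into
$$n+B(m,n,\theta)(m'-m),\qquad m+B'(m,n,\theta)(n'-n)\tag{4}$$
respectively.

THEOREM 3. *Let $N$ be a non-empty closed set of these conditional densities, and let $P$, $Q$ and $\Theta$ be the sets of values of $m$, $n$ and $\theta$ on $N$. Then $N$ is reversible if and only if $N=P\times Q\times\Theta$ and the contexts can be divided into null contexts, frozen contexts, and disjoint groups called stages, as follows.*

(i) *In a null context, $\theta_c=0$ throughout $N$.*

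(ii) *In a frozen context, $m_c$ and $n_c$ are constant throughout $N$.*

(iii) *After fixed changes of the signs of $X_i$ and $X_j$ in some contexts, each member of $N$ has the same table in all contexts of a stage. Changing the common value of $m$ on one stage to any number in $(-1,1)$ leaves $m$ in $P$, and likewise for $n$ and $Q$.*

PROOF. Suppose that the conditions hold. Replacing one margin leaves the other unchanged in null and frozen contexts, and keeps it constant on each stage. So $N$ is reversible.

Now let $N$ be reversible. Alternate fitting of the margins of a positive table converges to the table with the prescribed positive margins and the original odds ratio (Sinkhorn (1967)). As in Theorem 2, this gives $N=P\times Q\times\Theta$. The vectors (4) therefore lie in $Q$ and $P$ respectively for all $m,m'\in P$, $n,n'\in Q$ and $\theta\in\Theta$. The rest of the proof has four steps, each of which also holds with $P$ and $Q$ exchanged.

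*Step 1: tangent fields.* The sum of two fields tangent to $P$ is tangent to $P$, as we see by composing their flows and differentiating at time zero. So the values at $m$ of the tangent fields form a linear space $W_m(P)\subseteq T_m(P)$.

Let $w\in T_m(P)$ be the limit of $(m_l-m)/\lambda_l$, and let $\theta\in\Theta$. For every $n\in Q$ both
$$n+B(m,n,\theta)(m_l-m)\quad\text{and}\quad n+B(m_l,n,\theta)(m-m_l)$$
lie in $Q$. Hence the field $n\mapsto B(m,n,\theta)w$ is tangent to $Q$. At every point of $N$ we thus have
$$B\,T_m(P)\subseteq W_n(Q),\qquad B'\,T_n(Q)\subseteq W_m(P).\tag{5}$$

Define the null contexts by (i). Call $c$ *moving* if it is not null and some vector in some $T_m(P)$ or $T_n(Q)$ has non-zero $c$-coordinate. For a moving $c$, choose $\theta\in\Theta$ with $\theta_c\ne0$. Applying (5) once or twice with this $\theta$ carries such a vector into the space $W$ at any chosen point of $P$ or $Q$. We call this *transport*. It does not enlarge the support, it keeps the $c$-coordinate non-zero, and it removes the null coordinates. The transported vector is therefore supported on moving contexts.

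For moving $c$, the coordinate $n_c$ takes every value in $(-1,1)$ on $Q$. To see this, consider the field $n\mapsto B(m,n,\theta)w$ with $\theta_cw_c\ne0$. Its $e$-th component depends only on $n_e$. It is bounded by a multiple of $1-n_e^2$, since $|k_e|\le \mathbb E\,|X_j-n_e|=1-n_e^2$ in context $e$. So the flow exists for all time. The $c$-th component never vanishes, and therefore $n_c$ traverses the whole interval.

*Step 2: the tables in a stage.* Put two moving contexts $c$ and $e$ in the same stage if $\rho_c^2=\rho_e^2$ throughout $N$. For such contexts, (3) has the same modulus at $c$ and at $e$.

Choosing $m_c=n_c=0$ gives $|\theta_c|\le|\theta_e|$. By symmetry $|\theta_c|=|\theta_e|$ throughout $\Theta$. Taking $\theta_c\neq0$, the case of equality noted after (3) shows that this choice forces $m_e=n_e=0$.

Now keep $n_c=n_e=0$ and let $m$ vary. Then (3) gives $|m_c|=|m_e|$ throughout $P$. Similarly $|n_c|=|n_e|$ throughout $Q$. Comparing the denominators in (3), we find that
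$$\theta_cm_cn_c=\theta_em_en_e\quad\text{throughout }P\times Q\times\Theta .$$
Fixing two of the three vectors with non-zero $c$-coordinates shows that there are constant signs $\varepsilon,\varepsilon'$ with
$$m_e=\varepsilon m_c,\qquad n_e=\varepsilon'n_c,\qquad\theta_e=\varepsilon\varepsilon'\theta_c .$$
Multiplying $X_i$ by $\varepsilon$ and $X_j$ by $\varepsilon'$ in context $e$ makes the two tables equal. We make these changes relative to one chosen context in each stage.

*Step 3: each stage is free.* Fix $m\in P$ and a moving $c$. Among the vectors $w\in W_m(P)$ which are supported on moving contexts and have $w_c\ne0$, take one of minimal support.

Suppose that its support contains a context $e$ from another stage. Choose $(m^*,n^*,\theta^*)\in N$ at which $\rho_c^2\ne\rho_e^2$, and transport $w$ to $w^*\in W_{m^*}(P)$. With $R$ and $\rho_e$ evaluated at the chosen point, (5) and linearity give
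$$(R-\rho_e^2I)\,w^*\in W_{m^*}(P).$$
This vector vanishes at $e$ but not at $c$. Transporting it back to $m$ contradicts minimality.

So $w$ is supported on the stage of $c$. By Step 2 it is a multiple of the indicator vector of that stage. As $m$ was arbitrary, this indicator is a constant field tangent to $P$, and Nagumo's theorem gives (iii).

*Step 4: the other contexts are frozen.* Let $c$ be neither null nor moving, and suppose that $m,m'\in P$ differ at $c$. By Step 3 we may assume that $w=m'-m$ vanishes on all moving contexts. Choose $n\in Q$ and $\theta\in\Theta$ with $\theta_c\neq0$, and evaluate $R$ at $(m,n,\theta)$.

Repeated use of (4) shows that $m+R^lw\in P$ for all $l\ge1$. The vectors $R^lw$ are non-zero and tend to zero. A limit point of $R^lw/\|R^lw\|$ is thus a non-zero member of $T_m(P)$, supported on contexts which are neither null nor moving. This contradicts the definition of a moving context. ∎

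Together with Corollary 2, this theorem describes every equivalence between recursive causal models for binary variables which generate closed models and have the same exogenous set. By Theorem 1(2), the case of different exogenous sets reduces to this one.

REMARK. With more categories there are other reversible sets. Summing a fixed number of independent copies of an unrestricted binary pair gives one whose margins are binomial, and so neither fixed nor unrestricted. I have not classified these. For log-linear models, however, the binary case is enough.

4.2. *Log-linear models.* Let every variable take finitely many values, at least two. For each $j\notin E$ let $\Delta_j$ be a non-empty family of sets of predecessors of $j$, closed under taking subsets. Let $K_j$ consist of all conditional distributions proportional to
$$\exp\sum_{a\in\Delta_j}\phi_a(x_j,x_a),$$
the functions $\phi_a$ being arbitrary. Let $K_0$ be any closed model for $X_E$, for instance the Markov distributions over an undirected graph.

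We call the result a *recursive log-linear model*. The model it generates is closed, since each $K_j$ is defined by linear conditions on logits. The *direct causes* of $j$ form the set $D_j=\bigcup\Delta_j$. Write $S(a)$ for the space of functions of $x_a$, and recall that $S(D)\subseteq\sum_{a\in\Delta}S(a)$ only if $D$ is contained in a member of $\Delta$.

PROPOSITION 1. *Let $i\notin E$ immediately precede $j$, with $i\in D_j$. The pair is reversible if and only if*
$$D_j=D_i\cup\{i\},\qquad D_i\in\Delta_i,\qquad D_i\in\Delta_j.\tag{6}$$
*In that case the interchange gives another recursive log-linear model.*

PROOF. Suppose that (6) holds, and write $D=D_i$. Then $N$ consists of the conditional distributions proportional to
$$\exp\Big\{\phi(x_i,x_D)+\psi(x_j,x_D)+\sum_{a\subseteq D:\ a\cup\{i\}\in\Delta_j}\chi_a(x_i,x_j,x_a)\Big\},\tag{7}$$
because the normalising factor of the conditional distribution of $X_j$ can be absorbed in $\phi$. This description is symmetric in $i$ and $j$. It proves sufficiency and the last assertion.

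Conversely, let $N$ be reversible. Consider its members which are unchanged by all permutations of the categories of $X_i$, and of $X_j$, that fix the first category. They form a reversible set. Pooling the remaining categories commutes with the replacements and only adds constants to the logits. It maps this set onto the corresponding set for binary $X_i$ and $X_j$, with the same $\Delta_i$ and $\Delta_j$. So we may assume that both variables are binary, and apply Theorem 3.

Every positive table, repeated in all contexts, belongs to $N$. Hence no context is null or frozen, and no changes of sign are needed. So $P$ and $Q$ consist of all vectors in the open cube which are constant on stages.

The logits of the members of $P$ form the space $\sum_{a\in\Delta_i}S(a)$. This space distinguishes two contexts exactly when they differ on $D_i$. So the stages correspond to the values of $x_{D_i}$, the space equals $S(D_i)$, and $D_i\in\Delta_i$.

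The tables depend only on the stage, so $D_j\subseteq D_i\cup\{i\}$. Finally, taking $\theta=0$ and $n\in Q$ arbitrary shows that $S(D_i)\subseteq\sum_{a\in\Delta_j}S(a)$. Thus $D_i\in\Delta_j$, and (6) follows. ∎

We can now give a criterion which requires no search through orderings. Let
$$\mathcal I=\{a\cup\{j\}:\ j\notin E,\ a\in\Delta_j\}$$
be the collection of *interactions* of the model. Together with the ordering it determines the $\Delta_j$. Call $\bar D_j=D_j\cup\{j\}$ the *family* with *head* $j$, and call it *restricted* if $\bar D_j\notin\mathcal I$.

THEOREM 4. *Two recursive log-linear models with the same $E$ and the same $K_0$ are equivalent if and only if*

(a) *they have the same interactions;*

(b) *they have the same restricted families; and*

(c) *whenever a restricted family $A$ has different heads $h$ and $h'$ in the two models, both $A\setminus\{h\}$ and $A\setminus\{h'\}$ are interactions.*

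PROOF. Conditions (a)–(c) define an equivalence relation. A trivial interchange alters neither interactions nor families. An interchange satisfying (6) preserves $\mathcal I$, by (7). It replaces the unrestricted family $D\cup\{i\}$ by the unrestricted family $D\cup\{j\}$, and changes the head of $D\cup\{i,j\}$ in a way permitted by (c). Necessity now follows from Corollary 2 and Proposition 1.

For sufficiency, let $i$ be last in the second ordering, and let $A$ be its family there. Then $A$ is the only family of the second model which contains $i$, and
$$A=\{i\}\cup\{h:\{h,i\}\in\mathcal I\}.$$
Since $i$ is last, we also have:

(∗) every interaction containing $i$ lies in $A$, and all its subsets containing $i$ are interactions.

We show that $i$ can be moved one place later in the first model, to which all further notation refers. Let $j$ come immediately after $i$. If $i\notin D_j$ the interchange is trivial. So suppose that $i\in D_j$ and write $D=D_i$. Then $D\cup\{i,j\}\subseteq A$.

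By (b), any family containing $i$ is either an interaction or equal to $A$, and in both cases it lies in $A$. The family $\bar D_i$ omits $j$, so it is an interaction and $D\in\Delta_i$. Since $\bar D_j\subseteq A$, each $h\in D_j\setminus\{i\}$ satisfies $\{h,i\}\in\mathcal I$. Such an $h$ precedes $i$, so $D_j\subseteq D\cup\{i\}$.

To obtain (6) it remains to show that $D\cup\{j\}\in\mathcal I$. This certainly holds if $D\cup\{i,j\}\in\mathcal I$, because $\Delta_j$ is closed under taking subsets. If $A\in\mathcal I$, the latter follows from (∗).

If $A\notin\mathcal I$, then (b) gives $A=\bar D_h$ for some $h$, which is $j$ or comes after $j$. By (c), both $A\setminus\{i\}$ and $A\setminus\{h\}$ are interactions. If $h=j$, then $A\setminus\{i\}=D\cup\{j\}$, as required. If $h$ comes after $j$, then $A\setminus\{h\}$ contains $D\cup\{i,j\}$, and (∗) applies again.

So the interchange is possible, and it preserves (a)–(c). Repeat it until $i$ is last. By (a) the two models then have the same $K_i$. Deleting $i$ from both preserves (a)–(c), and induction on the number of endogenous variables completes the proof. ∎

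When $E=\varnothing$ and no family is restricted, only (a) remains. This is the criterion of Verma and Pearl in the form given by Hemmecke *et al.* (2012). Conditions (b) and (c) express the additional information about direction carried by missing interactions. For almost all parameter values, that information is already present in a single distribution.

COROLLARY 4. *Consider recursive log-linear models with $E=\varnothing$, and fix one with $d$ free parameters. For almost all values of these parameters, every such model which contains the resulting distribution and has at most $d$ free parameters is related to the given one by* (a)–(c). *If the given model has main effects only, each variable with three or more direct causes has the same direct causes in all these models.*

PROOF. Each model is a closed analytic submanifold of the open simplex, parametrised by a Euclidean space of logits and defined by analytic equations. Let $M$ be the given model. If $M'$ contains the distributions of $M$ for a set of parameter values of positive measure, then $M\subseteq M'$ by analyticity. If also $\dim M'\le d$, then $M$ is open and closed in the connected manifold $M'$, so $M=M'$. There are finitely many $M'$, and Theorem 4 gives the first assertion.

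With main effects only, every interaction has at most two elements. If $|D_j|\ge3$, neither $\bar D_j$ nor $D_j$ is an interaction. So (b) and (c) fix both the family and its head. ∎

EXAMPLE 1 (continued). The interactions are the sets with one or two elements, and the restricted families are $\{1,\dots,l\}$ for $3\le l\le r$. By Corollary 2 and Proposition 1, every causal ordering with $E=\varnothing$ belongs to a recursive log-linear model. Condition (c) allows only the family $\{1,2,3\}$ to change its head, and every permutation of $1,2,3$ satisfies (a)–(c). The causal orderings are therefore the six which permute $1,2,3$ and leave every other variable in its place.
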